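\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[square, numbers, sort&compress]{natbib}

\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Variable Selection and Efficient Estimation for Household Transmission via High-Dimensional Semiparametric Pairwise Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Pairwise accelerated failure time models describe how covariates change infectiousness and susceptibility.
The published theory of variable selection in these models requires parametric baseline distributions, a fixed number of covariates, and knowledge of who infected whom.
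We remove all three requirements for studies of $n$ independent households of bounded size.
The internal and external baseline hazards are both unspecified, and infectors are never observed.
The main assumptions are bounded covariates, linear predictors and hazards, a well-conditioned design, some chance of transmission early in infectiousness, and a Lipschitz external hazard bounded away from zero.
Contact tracing designs also need a positive latent period, spread-out entry times, and a shape condition on the external hazard.
Although the likelihood need not be concave, we show that a signed rank statistic gives an update that, on average, moves toward the true coefficients from any bounded starting value.
When at most $s$ of the $p$ coefficients are nonzero, the resulting estimator takes $O(np+n\log n)$ operations and has mean squared error $O\{s\log(ep/s)/n\}$.
If $p\ge4s$ and $s^2\log(ep/s)\le n$, this order is minimax, even among estimators that know both baselines and every infector.
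If the active submodel is fixed, the baselines are positive and continuously differentiable, and $\log p=o(n)$, an adaptive LASSO step and a polynomial-time refit recover the active covariates and attain the semiparametric information bound of the model in which they are known.
\end{abstract}

\section{Introduction}

Household studies are carried out to learn which characteristics make a person more infectious or more susceptible, and by how much.
The investigator usually faces three unknowns at once: which of many recorded covariates matter, how infectiousness changes over the course of an infection, and who infected whom.
These unknowns interact.
A case may have been infected by any infectious housemate or by someone outside the household.
The weight given to each source depends on the assumed infectiousness profile, so an error in that profile passes into the estimated covariate effects.

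Pairwise survival analysis describes transmission through the \emph{contact interval}, the waiting time from a person's onset of infectiousness to their first infectious contact with a given other person \citep{kenah2011}.
\citet{kenah2013} estimated its distribution nonparametrically, and \citet{kenah2015} introduced semiparametric relative-risk regression.
Both handle unobserved infectors by an EM algorithm with a smoothing step, and neither has an external hazard.
Related pairwise hazard models underlie the causal analysis of \citet{cai2021}.
\citet{sharker2024} included external infection in parametric pairwise accelerated failure time (AFT) models.
The closest work to ours is that of \citet{lee2026}, who added an adaptive LASSO penalty \citep{zou2006}.
They proved an oracle property for a local maximizer, assuming a fixed number of covariates, parametric baselines, observed infectors, and asymptotic regularity of the profile likelihood.
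Their simulations show a loss of accuracy under a misspecified baseline.
They leave open the treatment of unobserved infectors and penalized estimation with an unspecified baseline.

For independent survival times, the semiparametric AFT model has rank estimators \citep{tsiatis1990}, a monotone Gehan version \citep{fygenson1994, jin2003} that can be penalized \citep{cai2009}, and efficient estimators in fixed dimension \citep{zeng2007, ding2011}.
These methods attach each event to a single accelerated time scale.
With unobserved infectors, the hazard of infection is a sum over sources, each with its own origin and speed, so an infection has no single residual to rank.

In this paper, we treat both open problems together for household studies, and we allow many more covariates than households.
Under conditions stated directly on the transmission model, we obtain the sparse estimation rate $s\log(ep/s)/n$ in nearly linear time, with a matching lower bound when $p\ge 4s$ and $s^2\log(ep/s)\le n$.
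For a fixed active submodel with continuously differentiable baselines, we prove an oracle property with the semiparametrically efficient variance.

Two observations drive the proofs.
First, while a person is exposed to only one housemate, subtracting the external cumulative hazard from that person's counting process leaves a signed measure with the mean of an ordinary AFT counting process.
A Gehan statistic built from this measure is monotone in expectation, which is enough for global convergence.
Second, periods with at most one infectious housemate make up a fixed share of the exposure at every infectious age.
They give unsmoothed estimators of both baselines whose errors vanish from the efficient estimating equation as soon as its weight is consistent.
We therefore need no smoothness of the least favorable direction and no convergence rate for the weight.

Several ingredients are borrowed.
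Subtracting a background hazard is standard for excess mortality \citep{andersen1989}.
The iteration uses hard thresholding \citep{blumensath2009, jain2014, shen2018}, and its analysis through a population contraction and fresh batches follows \citet{balakrishnan2017}.
The refit is a split-sample one-step estimator \citep{schick1986} with separate samples for different nuisance functions, as in \citet{newey2018}.

Section~\ref{sec:data} describes the data.
Section~\ref{sec:methods} gives the model and estimators, and Section~\ref{sec:asymptotic} states the theorems.
Section~\ref{sec:discussion} discusses their limits.
All proofs are in the Appendix.

\section{Infectious Disease Data}
\label{sec:data}

\subsection{Stochastic S(E)IR Models}

The data come from $n$ independent and identically distributed households.
The members of a household are numbered $1,\ldots,K$ in random order, and $0$ denotes the external source.
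Member $i$ is infected at time $t_i\le\infty$, has latent period $\varepsilon_i$, and is infectious on $(o_i,o_i+\iota_i]$, where $o_i=t_i+\varepsilon_i$.
We set $o_0=0$ and $\iota_0=\infty$.

Each ordered pair $ij$ with $i\ge0$, $j\ge1$ and $i\ne j$ has a covariate vector $x_{ij}\in\mathbb R^p$ and a contact interval $\tau_{ij}$.
If $\tau_{ij}\le\iota_i$, then $i$ makes infectious contact with $j$ at time $o_i+\tau_{ij}$.
A susceptible member is infected by the first such contact.
Let $X$ consist of $K$ and all the covariates.
Let $Z$ consist of $X$, the latent and infectious periods, and the end of follow-up $T$.
The law of $Z$ is unspecified.
Given $Z$, the contact intervals are independent.

\subsection{Observation}

We consider two designs.
In a \emph{complete cohort}, follow-up starts at $T_0=0$ with everyone susceptible.
Under \emph{contact tracing with delayed entry}, it starts at the infection time $T_0\in(0,T)$ of an index case.
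The other members are then susceptible and follow the model from $T_0$ onward, with their external contact intervals left-truncated at $T_0$.
The law of $T_0$ and of the identity of the index case is unspecified.

We observe $X$ and all infections, onsets of infectiousness and recoveries during follow-up.
We never observe the source of an infection.
Define
\begin{gather*}
N_j(t)=\ind\{T_0<t_j\le t\wedge T\},\qquad
Y_j(t)=\ind\{T_0<t\le t_j\wedge T\},\\
Y_{ij}(t)=Y_j(t)\,\ind\{o_i<t\le o_i+\iota_i\}.
\end{gather*}

\section{Methods}
\label{sec:methods}

\subsection{Contact intervals and rate parameters}

Fix $B\ge3$, put $\bar u=Be^B$ and $u_0=e^{-B}/B$, and then fix $\kappa\in(0,u_0]$.
Let $r_{ij}(\beta)=\exp(x_{ij}^\top\beta)$, with the exponent truncated to $[-B,B]$.
The truncation will be inactive at the true value $\beta_0$.
The hazard of $\tau_{ij}$ is
\[
r_{ij}(\beta_0)\,h_i\{r_{ij}(\beta_0)\tau\},
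\]
where $h_0$ is the external baseline hazard and $h_i=h_1$, for every $i\ge1$, is the internal one.
Both are unknown, and $H_0,H_1$ denote their integrals.
This is the model of \citet{sharker2024} and \citet{lee2026} without its parametric families.

For a pair of functions $g=(g_0,g_1)$, with the same convention $g_i=g_1$ for $i\ge1$, define
\begin{equation}
(A_\beta g)_j(t)=\sum_{i\ne j}Y_{ij}(t)\,r_{ij}(\beta)\,g_i\{r_{ij}(\beta)(t-o_i)\}.
\label{eq:A}
\end{equation}
The intensity of $N_j$ is $\alpha_j=(A_{\beta_0}h)_j$, and $M_j=N_j-\int\alpha_j$ is the corresponding martingale.
We use the following conditions.

\begin{enumerate}[(C1)]
\item $2\le K\le B$, $T\le B$, $\|x_{ij}\|_\infty\le B$, and $|x_{ij}^\top\beta_0|\le B-1$.
The support $\cS_0$ of $\beta_0$ has at most $s$ elements, where $1\le s\le p$.

\item There are known sets $J_0,J_1$ with union $\{1,\ldots,p\}$ such that external covariate vectors vanish outside $J_0$ and internal ones vanish outside $J_1$.
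For $i=0,1$ and every unit vector $v$ supported on $J_i$,
\[
\Var(v^\top x_{i2})\ge1/B,\qquad \E(v^\top x_{i2})^4\le B.
\]

\item On $[0,\bar u]$, we have $\kappa\le h_0\le1/\kappa$ and $0\le h_1\le1/\kappa$, and $h_0$ is Lipschitz with constant $1/\kappa$.
Also $H_1(u_0)\ge\kappa$.

\item $\Pr(\varepsilon_1+2/B\le T,\ \iota_1\ge1/B\mid X)\ge1/B$.

\item Under contact tracing only: $\varepsilon_i\ge1/B$ for all members; given $Z$, the entry time and index case have a joint density between $1/B$ and $B$ on $(0,T)\times\{1,\ldots,K\}$; and $\{uh_0(u)\}'\ge\kappa$ almost everywhere on $[0,\bar u]$.
\end{enumerate}

The sets $J_0$ and $J_1$ may overlap, so a susceptibility effect may be shared by internal and external pairs.
Condition (C2) holds, for example, for independent centered binary covariates with prevalences bounded away from zero and one.
Condition (C4) says that an infectious period can be seen during follow-up.
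No continuity of $h_1$ is assumed at this stage.

\subsection{Signed rank estimation}
\label{sec:rank}

From each household we take two \emph{exposure windows} for member 2:
\begin{align*}
V_0(\tau)&=Y_2(\tau)\,\ind\{\tau\le\min\nolimits_{k\ge1}o_k\},\\
V_1(\tau)&=Y_{12}(o_1+\tau)\,\ind\{o_1+\tau\le\min\nolimits_{k\ge2}t_k\},
\end{align*}
with $V_1=0$ if member 1 is not infected.
In the first window only the external source acts.
In the second, the external source and member 1 act.
Each window is an interval, possibly empty, and it starts at zero except for $V_0$ under contact tracing.

Given a coefficient vector $\beta'$, define the measures
\begin{equation}
\begin{aligned}
m_0(\mathrm d\tau)&=V_0(\tau)\dif N_2(\tau),\\
m_1(\mathrm d\tau)&=V_1(\tau)\bigl[\mathrm dN_2(o_1+\tau)-\mathrm d\widehat H_0\{r_{02}(\beta')(o_1+\tau)\}\bigr].
\end{aligned}
\label{eq:m}
\end{equation}
For a sample of households indexed by $a$, let $r_a$ be the value of $r_{i2}(\beta')$ in household $a$.
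The Nelson--Aalen estimators at $\beta'$ are
\begin{equation}
\widehat H_i(u)=\sum_a\int_{(0,u/r_a]}\frac{m_{i,a}(\mathrm d\tau)}{\bar V_i(r_a\tau)},
\qquad
\bar V_i(u)=\sum_aV_{i,a}(u/r_a),
\qquad i=0,1,
\label{eq:NA}
\end{equation}
where $0/0=0$.
The estimator $\widehat H_0$ inside $m_1$ always comes from a separate sample.

For two households $a$ and $b$, write $x_a,x_b$ for their values of $x_{i2}$.
Their signed rank statistic is
\begin{equation}
U_i(\beta)=(x_b-x_a)\int V_{i,b}\bigl(\tau e^{(x_a-x_b)^\top\beta}\bigr)\,m_{i,a}(\mathrm d\tau),
\label{eq:U}
\end{equation}
with the value of the integral truncated to $[-\bar u/\kappa,1]$.
It involves neither $h_1$ nor any infector probability.
The initial estimator is computed as follows.

\begin{enumerate}[(1)]
\item \textbf{Inputs.}
A step size $\gamma$ and a sparsity level $q$.
Split the households into three equal parts, up to rounding.
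Put $L=\lceil\log^2n\rceil$ and $n_t=\lceil n/\{20(L-t+1)^2\}\rceil$ for $t=1,\ldots,L$.
When $n\ge500$, each part contains at least $2\sum_tn_t$ households.

\item \textbf{External coefficients.}
Use the first part and $i=0$.
Start at $\beta^{(0)}=0$ and, for $t=1,\ldots,L$:
\begin{enumerate}[(a)]
\item Average $U_i(\beta^{(t-1)})$ over $n_t$ disjoint, previously unused pairs of households to obtain $\widehat G_t$.
\item Keep the $q$ entries of $\beta^{(t-1)}-\gamma\widehat G_t$ that are largest in absolute value, and set the others to zero.
\item Project onto the Euclidean ball of radius $B^{3/2}$ to obtain $\beta^{(t)}$.
\end{enumerate}
Call the last iterate $\widetilde\beta^{\rm ext}$.

\item \textbf{External baseline.}
Compute $\widehat H_0$ at $\beta'=\widetilde\beta^{\rm ext}$ from the second part.

\item \textbf{Internal coefficients.}
Holding $\beta'$ and $\widehat H_0$ fixed, repeat step (2) on the third part with $i=1$ to obtain $\widetilde\beta^{\rm int}$.

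\item \textbf{Return.}
Let $\widetilde\beta$ equal $\widetilde\beta^{\rm ext}$ on $J_0$ and $\widetilde\beta^{\rm int}$ elsewhere.
\end{enumerate}

Each household is used at most once.
Including the sorting needed for $\widehat H_0$, the cost is $O(np+n\log n)$ arithmetic operations and evaluations of the exponential function.

\subsection{Adaptive LASSO selection and refitting}
\label{sec:refit}

For $\lambda,\eta>0$, let $\widehat\cS$ be the support of the minimizer of
\[
\tfrac12\|\beta-\widetilde\beta\|^2+\lambda\sum_{k=1}^p|\widetilde\beta_k|^{-\eta}|\beta_k|,
\]
where an infinite weight forces $\beta_k=0$.
Soft thresholding gives $\widehat\cS=\{k:|\widetilde\beta_k|>\theta\}$ with $\theta=\lambda^{1/(1+\eta)}$.

We set the other coefficients to zero and drop their covariates.
The refit uses all infections during follow-up, including those with several possible infectors.
The derivative of $A_\beta h$ with respect to $\beta$ is
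\begin{equation}
(\dot A_\beta h)_j(t)=\sum_{i\ne j}Y_{ij}(t)\,x_{ij}\,r_{ij}(\beta)\,\psi_i\{r_{ij}(\beta)(t-o_i)\},
\qquad \psi_i(u)=h_i(u)+uh_i'(u).
\label{eq:Adot}
\end{equation}
Split the households into three equal folds, and split the first fold into three equal parts.

\begin{enumerate}[(1)]
\item \textbf{Pilot.}
On the first part, run the algorithm of Section~\ref{sec:rank} without step (b) to obtain $\check\beta$.

\item \textbf{Smooth.}
Compute $\widehat H_0$ and $\widehat H_1$ at $\check\beta$ from the two halves of the second part.
Let $\mathcal K$ be a continuously differentiable density on $\mathbb R$ supported on $[0,1]$.
With $\omega=n^{-1/4}$, set
\[
\widehat h_i(u)=\int\omega^{-1}\mathcal K\{(u-v)/\omega\}\dif\widehat H_i(v),
\]
and let $\widehat h_i'$ be its derivative.
Truncate $\widehat h_0$ to $[\kappa,1/\kappa]$, $\widehat h_1$ to $[0,1/\kappa]$, and each $\widehat h_i'$ to $[-1/\kappa,1/\kappa]$.
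Substituting these and $\check\beta$ in \eqref{eq:A} and \eqref{eq:Adot} gives $\widehat\alpha$ and $\widehat{\dot\alpha}$.

\item \textbf{Weight.}
Let $R=\lceil\log n\rceil$.
Let $\mathcal G_n$ contain the pairs $g$ that are bounded by $R$ and constant on each of $R$ equal subintervals of $[0,\bar u]$.
Separately for each coordinate of $\widehat{\dot\alpha}$, choose $\widehat g\in\mathcal G_n$ to minimize the average over the third part of
\begin{equation}
\sum_j\int Y_j\,\frac{\{\widehat{\dot\alpha}_j-(A_{\check\beta}g)_j\}^2}{\widehat\alpha_j}\dif t.
\label{eq:proj}
\end{equation}
Set $\widehat W=(\widehat{\dot\alpha}-A_{\check\beta}\widehat g)/\widehat\alpha$.

\item \textbf{Baselines.}
Compute new, unsmoothed $\widehat H_0$ and $\widehat H_1$ at $\check\beta$ from the two halves of the second fold.

\item \textbf{Update.}
With $\mathbb P_3$ denoting the average over the third fold, let
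\begin{align}
\widehat\Psi&=\mathbb P_3\sum_j\int\widehat W_j(t)\Bigl[\mathrm dN_j(t)-\sum_{i\ne j}Y_{ij}(t)\dif\widehat H_i\{r_{ij}(\check\beta)(t-o_i)\}\Bigr],
\label{eq:Psi}\\
\widehat\Sigma&=\mathbb P_3\sum_j\int\widehat W_j\widehat W_j^\top\dif N_j.
\label{eq:Sigmahat}
\end{align}
Compute $\check\beta+\widehat\Sigma^{-1}\widehat\Psi$, using a generalized inverse if necessary.

\item \textbf{Return.}
Rotate the roles of the folds cyclically, and let $\widehat\beta$ be the average of the three results.
\end{enumerate}

Step (3) is a convex quadratic program and the other steps are explicit, so the refit takes polynomial time.

\subsection{Asymptotic properties}
\label{sec:asymptotic}

\begin{theorem}
\label{thm:rate}
Suppose that:
\begin{enumerate}[(i)]
\item Conditions (C1)--(C5) hold and $n\ge500$.
\item The tuning constants satisfy $0<\gamma\le\gamma_0$ and $q=\lceil Ds\rceil$ with $D\ge D_0$, for a sufficiently small $\gamma_0=\gamma_0(B,\kappa)$ and a sufficiently large $D_0=D_0(B,\kappa,\gamma)$.
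\end{enumerate}
Then there is a constant $C=C(B,\kappa,\gamma,D)$ such that
\[
\E\|\widetilde\beta-\beta_0\|^2\le C\,\frac{s\log(ep/s)}{n}.
\]
If also $\min_{k\in\cS_0}|\beta_{0,k}|\ge2\theta$, then
\[
\Pr(\widehat\cS\ne\cS_0)\le C\,\frac{s\log(ep/s)}{n\theta^2}.
\]
\end{theorem}

Theorem~\ref{thm:rate} is a finite-sample result about the actual output of an algorithm started at zero.
It holds uniformly over the baselines allowed by the conditions, and both $s$ and $p$ may grow with $n$.

\begin{theorem}
\label{thm:lower}
Suppose that $p\ge4s$ and $s^2\log(ep/s)\le n$.
Then, under either design, there is an absolute constant $c>0$ such that every estimator $\bar\beta$ satisfies
\[
\sup\E\|\bar\beta-\beta_0\|^2\ge c\,\frac{s\log(ep/s)}{n},
\]
where the supremum is over models satisfying (C1)--(C5).
This remains true if $\bar\beta$ may use $h_0$, $h_1$ and who infected whom.
\end{theorem}

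In this range, ignorance of the baselines and the infectors costs at most a constant factor in minimax risk.
The next theorem gives the best possible limiting variance when the active submodel is fixed.

Keep only the covariates in $\cS_0$, and put $\dot\alpha=\dot A_{\beta_0}h$.
For families $W=(W_j)$ of processes that are predictable from the observed history, define
\[
\langle W,W'\rangle=\E\sum_j\int Y_jW_jW'_j\dif t,
\qquad \|W\|^2=\langle W,W\rangle.
\]
Let $\Pi$ be the orthogonal projection, in the inner product $\langle W,W'/\alpha\rangle$, onto the closure of $\{A_{\beta_0}g:g\text{ bounded}\}$.
Applying $\Pi$ to each coordinate, set
\begin{equation}
W^*=\frac{\dot\alpha-\Pi\dot\alpha}{\alpha},
\qquad
\ell^*=\sum_j\int W_j^*\dif M_j,
\qquad
\Sigma=\E\,\ell^*\ell^{*\top}.
\label{eq:eff}
\end{equation}
The \emph{oracle model} is the model with $\cS_0$ known and infectors unobserved.
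Its nuisance parameters are the two baselines and the laws of $Z$ and of entry.

\begin{theorem}
\label{thm:oracle}
Suppose that:
\begin{enumerate}[(i)]
\item The assumptions of Theorem~\ref{thm:rate} hold with fixed $B$, $\kappa$, $\gamma$ and $D$.
\item The model restricted to the nonempty set $\cS_0$ does not change with $n$.
\item The baselines are continuously differentiable on $[0,\bar u]$ with $|h_i'|\le1/\kappa$, and $h_1>0$ on $(0,\bar u]$.
\item The sequences $p$, $s$ and $\theta$ satisfy $\theta\to0$ and $n\theta^2/\{s\log(ep/s)\}\to\infty$.
\end{enumerate}
Then $\Sigma$ is positive definite and is the efficient information for $\beta_{\cS_0}$ in the oracle model.
Moreover, $\Pr(\widehat\cS=\cS_0)\to1$, $\widehat\Sigma\to_p\Sigma$, and
\[
\sqrt n\,(\widehat\beta_{\cS_0}-\beta_{0,\cS_0})
=\frac1{\sqrt n}\sum_{a=1}^n\Sigma^{-1}\ell_a^*+o_p(1)
\to_dN(0,\Sigma^{-1}).
\]
\end{theorem}

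Thus no regular estimator that is told the active covariates has a smaller limiting variance.
The nonsingularity of the information and the asymptotic normality of the score are conclusions here.
Assumption (iii) allows $h_1(0)=0$, and the baselines simulated by \citet{lee2026} satisfy all our conditions on $h_0$ and $h_1$.

\subsection{Variance Estimation and Tuning Parameter Selection}

Under the assumptions of Theorem~\ref{thm:oracle}, Wald intervals based on $\widehat\Sigma^{-1}/n$ have the correct limiting coverage for the active coefficients.
One valid threshold is $\theta=\{s\log(ep/s)/n\}^{1/4}$, whenever this tends to zero.
For fixed $s$, that requires only $\log p=o(n)$.
The number $s$ is an upper bound, so it may be allowed to grow slowly when $|\cS_0|$ is unknown.

If $p$ is fixed, selection may be skipped and all covariates refitted.
Parts (ii)--(v) of the proof of Theorem~\ref{thm:oracle} do not use that the refitted coefficients are nonzero, so this gives an efficient estimator in the full model.

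\section{Discussion}
\label{sec:discussion}

In household studies satisfying (C1)--(C5), sparse covariate effects on transmission can be estimated at the usual high-dimensional rate without a parametric contact interval distribution and without observed infectors.
The simplest exposure periods are enough to locate the coefficients.
For a fixed active submodel with smooth baselines, one update then recovers the information in the more ambiguous infections.

The results have several limits.
They concern the estimators defined here, and we do not analyze the maximizer of the penalized likelihood.
The tuning constants depend on $B$ and $\kappa$, the constants in the bounds are not optimized, and we report no simulations or data analysis.
Repeated sample splitting is likely to be costly in small studies.
Theorem~\ref{thm:oracle} holds at a fixed parameter value, so it does not give uniform coverage for effects close to zero.

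Two extensions would need new arguments.
The first is a single epidemic on a connected network, where independent folds are unavailable.
The second is a design in which the exposure windows become scarce.
This can happen when the external hazard vanishes, or under contact tracing with no latent period, as in the influenza analysis of \citet{lee2026}.

\appendix

\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line.
In the lemmas they depend only on $B$ and $\kappa$.
Martingales refer to the filtration that contains $Z$ and the entry information at time zero and reveals infections as they occur.
We have $c\le\alpha_j\le C$ whenever $Y_j=1$.
Integrals in $u$ or $v$ are over $[0,\bar u]$.

\subsection*{Exposure windows}

For $i=0,1$, define
\[
y_i(u\mid X)=\E[V_i\{u/r_{i2}(\beta_0)\}\mid X],
\qquad
y_i^\beta(u)=\E V_i\{u/r_{i2}(\beta)\},
\]
and let $Q^\beta(u)=\ind\{T_0<u/r_{02}(\beta)\le T\}$.
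Write $\sum^{(0)}$ for the sum over external pairs $kj$ and $\sum^{(1)}$ for the sum over internal pairs.
For a family $W$, put
\[
F_i^\beta W(u)=\E\sum\nolimits^{(i)}(Y_{kj}W_j)\{o_k+u/r_{kj}(\beta)\},
\]
where terms with $o_k=\infty$ are zero.
A change of variables gives
\begin{equation}
\langle W,A_\beta g\rangle=\sum_{i=0}^1\int g_i\,F_i^\beta W\dif u.
\label{eq:adjoint}
\end{equation}

\begin{lemma}
\label{lem:window}
For $i=0,1$ and every $\beta$:
\begin{enumerate}[(a)]
\item $\E Q^\beta\le Cy_0^\beta$ and $F_i^\beta1\le Cy_i^\beta$.
\item $y_i(u\mid X)\ge cu$ for $0<u\le u_0$.
\item $y_i^\beta(v)\ge cy_i^\beta(u)$ for $u/2\le v\le u$.
\item $\|A_\beta g\|^2\le C\sum_i\int g_i^2y_i^\beta\dif u$ and $\int(F_i^\beta W)^2/y_i^\beta\dif u\le C\|W\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $Z$.
For $\tau>0$, let $f_1(\tau)=\ind\{\tau\le\iota_1\}(T-\varepsilon_1-\tau)_+$.
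Let $f_0(\tau)=\ind\{\tau\le T\}$ in a cohort and $f_0(\tau)=\tau\ind\{\tau\le T\}$ under contact tracing.
We claim that
\begin{equation}
\begin{aligned}
cf_1(\tau)&\le\E\{V_1(\tau)\mid Z\}\le\E\{Y_{12}(o_1+\tau)\mid Z\}\le Cf_1(\tau),\\
cf_0(\tau)&\le\E\{V_0(\tau)\mid Z\}\le\Pr(T_0<\tau\le T\mid Z)\le Cf_0(\tau).
\end{aligned}
\label{eq:sandwich}
\end{equation}
The upper bounds hold because $t_1$, and $T_0$ under contact tracing, have densities at most $C$ on $(0,T)$.

For the lower bounds, let $I\subset(0,T)$ be an interval.
By (C3) and (C5), with probability at least $c|I|$, member 1 is infected during $I$ and no other member is infected by $T$.
Take $I=(0,T-\varepsilon_1-\tau)$ for $V_1$.
For $V_0$ under contact tracing, take $I=((\tau-1/B)_+,\tau)$, whose length is at least $\tau/B^2$; then $o_1\ge\tau$.
For $V_0$ in a cohort, use that nobody is infected by $T$ with probability at least $c$.
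This proves \eqref{eq:sandwich}.

Part (a) follows by taking $\tau=u/r_{i2}(\beta)$, because members are numbered at random and $K\le B$.
If $u\le u_0$, then $\tau=u/r_{i2}(\beta_0)\le1/B$, and $f_i(\tau)\ge\tau$ on the event in (C4).
This gives (b).
Part (c) holds because $f_i(\tau')\ge f_i(\tau)/2$ for $\tau/2\le\tau'\le\tau$.
Finally, the Cauchy--Schwarz inequality and a change of variables give
\[
\|A_\beta g\|^2\le C\sum_i\int g_i^2F_i^\beta1,
\qquad
(F_i^\beta W)^2\le F_i^\beta1\cdot F_i^\beta(W^2),
\qquad
\int F_i^\beta(W^2)\le C\|W\|^2.
\]
Together with (a), these imply (d).
\end{proof}

\subsection*{Baseline estimators}

\begin{lemma}
\label{lem:NA}
Fix $\beta$, and compute $\widehat H_0$ and $\widehat H_1$ at $\beta$ from two independent samples of $m$ households.
\begin{enumerate}[(a)]
\item For a further independent household, let $\zeta$ be the supremum of the absolute increments of
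\[
t\mapsto\widehat H_0\{r_{02}(\beta)t\}-H_0\{r_{02}(\beta_0)t\}
\]
over subintervals of $(T_0,T]$.
Then $\E\zeta^2\le C\{m^{-1}+\|(\beta-\beta_0)_{J_0}\|^2\}$.

\item Suppose that $h_1$ is Lipschitz with constant $1/\kappa$ and that $|x_{kj}^\top(\beta-\beta_0)|\le d$ for all pairs.
Then, for $i=0,1$ and every bounded Borel function $\phi$,
\[
\E\Bigl\{\int\phi\dif(\widehat H_i-H_i)\Bigr\}^2
\le C(1+md^2)\int\frac{\phi^2}{1+my_i^\beta}\dif u.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the superscript $\beta$.
For a binomial variable $S$ with mean $\mu$, Chernoff's bound gives $\Pr(S\le\mu/2)\le e^{-\mu/8}$.
Hence
\begin{equation}
\E(1+S)^{-k}\le C(1+\mu)^{-k},\qquad k=1,\ldots,4.
\label{eq:binom}
\end{equation}

Let $\delta=\log\{r_{02}(\beta)/r_{02}(\beta_0)\}$, so that $|\delta|\le\min\{2B,|x_{02}^\top(\beta-\beta_0)|\}$.
On the time scale $u=r_{02}(\beta)\tau$, the infection intensity inside the external window is
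\[
e^{-\delta}h_0(ue^{-\delta})=h_0(u)+\rho(u),\qquad|\rho(u)|\le C|\delta|.
\]
The households are independent and each contributes one window, so their rescaled filtrations can be combined.
It follows that
\begin{equation}
\mathrm d(\widehat H_0-H_0)=\mathrm d\mathcal M+\bar\rho\dif u-h_0\ind\{\bar V_0=0\}\dif u.
\label{eq:NAdecomp}
\end{equation}
Here $\bar\rho(u)$ is the average of $\rho(u)$ over the households at risk, and $\mathcal M$ is a martingale with $\mathrm d\langle\mathcal M\rangle\le C\ind\{\bar V_0>0\}\bar V_0^{-1}\dif u$.
By \eqref{eq:binom},
\begin{equation}
\E\frac{\ind\{\bar V_0>0\}}{\bar V_0}+\Pr(\bar V_0=0)\le\frac{C}{1+my_0}.
\label{eq:risk}
\end{equation}
Conditioning on which households are at risk and applying Jensen's inequality gives $y_0\E\bar\rho^2\le C\E\delta^2$.

For (a), condition on the further household and restrict \eqref{eq:NAdecomp} to the interval on which its $Q$ equals one.
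Apply Doob's inequality to the martingale and the Cauchy--Schwarz inequality to the other two terms.
Since $|H_0\{r_{02}(\beta)t\}-H_0\{r_{02}(\beta_0)t\}|\le C|\delta|$, we obtain
\[
\E\zeta^2\le C\E\delta^2+C\int\E Q(u)\Bigl\{\frac1{1+my_0(u)}+\E\bar\rho(u)^2\Bigr\}\dif u
\le C(\E\delta^2+m^{-1}),
\]
using Lemma~\ref{lem:window}(a).
Condition (C2) completes the proof of (a).

For (b) with $i=0$, equations \eqref{eq:NAdecomp} and \eqref{eq:risk} give the bound
\[
C\int\frac{\phi^2}{1+my_0}\dif u+Cd^2\int\phi^2\dif u.
\]
This has the required form because $1+my_0\le2m$.

For $i=1$, let $H_1^\circ$ be the version of $\widehat H_1$ that uses $H_0$ in place of $\widehat H_0$ in \eqref{eq:m}.
Shift each household's filtration by the stopping time $o_1\wedge T$ and rescale it by $r_{12}(\beta)$.
Both baselines are Lipschitz, so the intensity left after the subtraction is $h_1(u)+O(d)$ inside the window.
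Thus $H_1^\circ-H_1$ has a decomposition of the form \eqref{eq:NAdecomp} and satisfies the required bound.

It remains to control
\[
\int\phi\dif(H_1^\circ-\widehat H_1)=\int\sum_a\phi_a(v)\dif(\widehat H_0-H_0)(v),
\qquad
\phi_a(v)=\frac{V_{1,a}(\tau)\phi(u)}{\bar V_1(u)},
\]
where $v=r_{02}(\beta)(o_1+\tau)$ and $u=r_{12}(\beta)\tau$ in household $a$.
The functions $\phi_a$ are independent of $\widehat H_0$.
By the case $i=0$, it suffices to show that
\begin{equation}
\E\int\frac{\{\sum_a\phi_a(v)\}^2}{1+my_0(v)}\dif v\le C\int\frac{\phi^2}{1+my_1}\dif u.
\label{eq:plugin}
\end{equation}
Since $\phi_a$ vanishes unless $Q_a=1$, we have $(\sum_a\phi_a)^2\le(\sum_bQ_b)\sum_a\phi_a^2$.
Given household $a$, the Cauchy--Schwarz inequality, \eqref{eq:binom} and Lemma~\ref{lem:window}(a) yield
\[
\E\left[\frac{1+\sum_{b\ne a}Q_b(v)}{\{1+\sum_{b\ne a}V_{1,b}(u/r_b)\}^2}\right]
\le C\,\frac{1+my_0(v)}{\{1+my_1(u)\}^2}.
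\]
The Jacobian $\mathrm dv/\mathrm du$ is bounded.
The left side of \eqref{eq:plugin} is therefore at most $C\int\phi^2my_1(1+my_1)^{-2}\dif u$, which proves \eqref{eq:plugin}.
\end{proof}

\subsection*{Signed rank algorithm}

Fix $i\in\{0,1\}$, and let $\beta_*$ equal $\beta_0$ on $J_i$ and zero elsewhere.
Conditions (C1) and (C2) give $\|\beta_*\|^2/B\le\Var(x_{i2}^\top\beta_0)\le B^2$, so $\|\beta_*\|\le B^{3/2}$.
Let $G(\beta)$ be the mean of \eqref{eq:U} when the true external cumulative hazard is subtracted in \eqref{eq:m}.
In that case the truncation in \eqref{eq:U} is inactive.

\begin{lemma}
\label{lem:direction}
If $\beta$ is supported on $J_i$, $\|\beta\|\le B^{3/2}$, and $\Delta=\beta-\beta_*$, then
\[
\Delta^\top G(\beta)\ge c\|\Delta\|^2,\qquad\|G(\beta)\|\le C\|\Delta\|.
\]
\end{lemma}

\begin{proof}
Put $\delta=(x_b-x_a)^\top\Delta$, and abbreviate $y_i(u\mid X_a)$ and $y_i(u\mid X_b)$ to $y_a(u)$ and $y_b(u)$.
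On the time scale $u=r_{i2}(\beta_0)\tau$, the mean of $m_{i,a}$ given $X_a$ is $y_a(u)h_i(u)\dif u$.
By independence of the two households,
\begin{equation}
G(\beta)=\E\Bigl[(x_b-x_a)\int y_a(u)\,y_b(ue^{-\delta})\,h_i(u)\dif u\Bigr].
\label{eq:G}
\end{equation}
Exchanging $a$ and $b$ shows that $G(\beta_*)=0$.
We may therefore replace $y_b(ue^{-\delta})$ by $y_b(ue^{-\delta})-y_b(u)$ in \eqref{eq:G}.

The window of household $b$ is an interval in $[0,\bar u]$.
Dilating it by $e^\delta$ changes its intersection with $[0,\bar u]$ by a set of length at most $2\bar u|\delta|$.
For a unit vector $v$, it follows that $|v^\top G(\beta)|\le C\E|v^\top(x_b-x_a)\delta|\le C\|\Delta\|$.

For the lower bound, assume $\Delta\ne0$.
The variable $\delta$ is symmetric, with $\E\delta^2\ge2\|\Delta\|^2/B$ and $\E\delta^4\le16B\|\Delta\|^4$.
Since $\|\Delta\|\le2B^{3/2}$, the Paley--Zygmund and Chebyshev inequalities give
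\begin{equation}
\Pr\bigl(B^{-1/2}\|\Delta\|\le\delta\le C\bigr)\ge c.
\label{eq:PZ}
\end{equation}
It suffices to write $\Delta^\top G(\beta)$ as the mean of a nonnegative variable that is at least $c\delta^2$ when $0<\delta\le C$.

\smallskip
\noindent\textbf{Case 1:} the window starts at zero.
Use
\[
\Delta^\top G(\beta)=\E\Bigl[\delta\int y_a(u)\{y_b(ue^{-\delta})-y_b(u)\}h_i(u)\dif u\Bigr].
\]
The functions $y_a,y_b$ are nonincreasing on $(0,\infty)$, so the variable in brackets is nonnegative.
By Lemma~\ref{lem:window}(b), they are at least $c$ on $(0,u_0]$.
External infection of member 2 ends the window at rate at least $c$.
Hence $y_b(ue^{-\delta})-y_b(u)\ge cu(1-e^{-\delta})$ for $u\le u_0$ and $\delta>0$.
Finally, (C3) gives $\int_0^{u_0}uh_i(u)\dif u\ge\kappa H_i(u_0)^2/2\ge c$.

\smallskip
\noindent\textbf{Case 2:} $i=0$ under contact tracing.
Exchange $a$ and $b$ in \eqref{eq:G}, change variables, and average the two expressions.
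This gives
\[
\Delta^\top G(\beta)=\frac12\E\Bigl[\delta\int y_a(u)y_b(ue^{-\delta})\{h_0(u)-e^{-\delta}h_0(ue^{-\delta})\}\dif u\Bigr].
\]
Only values with $u\le\bar u$ and $ue^{-\delta}\le\bar u$ contribute.
For these, (C5) shows that the term in braces has the sign of $\delta$ and absolute value at least $\kappa|1-e^{-\delta}|$.
For $0<\delta\le C$, Lemma~\ref{lem:window}(b) gives $\int y_a(u)y_b(ue^{-\delta})\dif u\ge c$.

\smallskip
In both cases, \eqref{eq:PZ} completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
For $i=1$, let $\bar\zeta^2$ be the conditional mean of $\zeta^2$ in Lemma~\ref{lem:NA}(a), given the first two parts of the sample.
For $i=0$, set $\bar\zeta=0$.
Write
\[
\widehat G_t=G(\beta^{(t-1)})+b_t+\xi_t,
\]
where $\xi_t$ is $\widehat G_t$ minus its conditional mean given all previously used data.
The integral in \eqref{eq:U} is over a subinterval of the window of household $a$.
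Estimating the external hazard therefore changes it by at most $\zeta$.
By (C2) and the Cauchy--Schwarz inequality, $\|b_t\|\le C\bar\zeta$.

Let $k=\min(3q,p)$, and let $\|\xi\|_{(k)}$ be the Euclidean norm of the $k$ entries of $\xi$ that are largest in absolute value.
The entries of \eqref{eq:U} are bounded, so Hoeffding's inequality gives $\E\exp(cn_t\xi_{t,l}^2)\le2$ for every coordinate $l$.
By Jensen's inequality,
\[
\exp\bigl(cn_t\E\|\xi_t\|_{(k)}^2/k\bigr)\le\frac1k\sum_{l=1}^p\E\exp(cn_t\xi_{t,l}^2)\le\frac{2p}k.
\]
Since $s\le k\le Cs$,
\begin{equation}
\E\|\xi_t\|_{(k)}^2\le Cs\log(ep/s)/n_t.
\label{eq:noise}
\end{equation}

Next consider one iteration.
Let $z=\beta^{(t-1)}-\gamma\widehat G_t$, let $I$ be the set of retained coordinates, and let $S$ be the support of $\beta_*$.
If any coordinate is removed, then $I\setminus S$ has at least $q-s$ elements.
On these, $z$ equals $z-\beta_*$ and is at least as large in absolute value as every removed entry.
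Thus $\|z_{S\setminus I}\|^2\le\{s/(q-s)\}\|(z-\beta_*)_I\|^2$, and
\[
\|z_I-\beta_*\|\le\|(z-\beta_*)_{I\cup S}\|+\|z_{S\setminus I}\|
\le\{1+(D-1)^{-1/2}\}\|(z-\beta_*)_{I\cup S}\|.
\]
The projection in step (c) does not increase the distance to $\beta_*$.

Put $\Delta_t=\beta^{(t)}-\beta_*$.
For sufficiently small $\gamma$, Lemma~\ref{lem:direction} gives
\[
\|\Delta_{t-1}-\gamma G(\beta^{(t-1)})\|^2\le(1-2c\gamma+C\gamma^2)\|\Delta_{t-1}\|^2\le(1-c\gamma)\|\Delta_{t-1}\|^2.
\]
Choose $D_0\ge2$ so that $\varrho=\{1+(D_0-1)^{-1/2}\}(1-c\gamma)^{1/2}<1$.
Then
\[
\|\Delta_t\|\le\varrho\|\Delta_{t-1}\|+C(\bar\zeta+\|\xi_t\|_{(k)}).
\]
Iterating, and using Minkowski's inequality, \eqref{eq:noise} and the definition of $n_t$, we obtain
\[
(\E\|\Delta_L\|^2)^{1/2}
\le B^{3/2}\varrho^L+C\sum_{l\ge0}\varrho^l\Bigl\{(\E\bar\zeta^2)^{1/2}+(l+1)\sqrt{s\log(ep/s)/n}\Bigr\}.
\]
Because $\varrho^L\le Cn^{-1/2}$,
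\[
\E\|\Delta_L\|^2\le C\{s\log(ep/s)/n+\E\bar\zeta^2\}.
\]
For $i=0$, this is the required bound.
Lemma~\ref{lem:NA}(a) then gives $\E\bar\zeta^2\le Cs\log(ep/s)/n$ for $i=1$, so the bound holds there too.
Adding the two errors proves the first assertion.

Under the signal condition, $\|\widetilde\beta-\beta_0\|<\theta$ implies $\widehat\cS=\cS_0$.
Markov's inequality proves the second assertion.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
This is the standard Fano argument for sparse regression.
Take $K=2$, $T=1$, $\varepsilon_i=1/3$, $\iota_i=1$ and $h_0=h_1=1$.
Let $J_0=J_1=\{1,\ldots,p\}$, and let the four covariate vectors be independent and uniform on $\{-1,1\}^p$.
Under contact tracing, let the entry time and index case be uniform.
Conditions (C1)--(C5) hold for every $s$-sparse $\beta_0$ with $\|\beta_0\|_1\le1$.

Reveal all four contact intervals, which determine the observed data and the infectors.
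They are exponential, after subtracting $T_0$ from the external ones.
The Kullback--Leibler divergence between samples with coefficients $\beta$ and $\beta'$ is therefore at most $Cn\|\beta-\beta'\|^2$, where $C$ is absolute.

For $p\ge4s$, there is a set $\Omega\subset\{0,1\}^p$ of vectors with $s$ ones, at pairwise Hamming distances at least $s/2$, with $\log|\Omega|\ge cs\log(p/s)$ \citep[Lemma~4.10]{massart2007}.
We may take $|\Omega|\ge4$, since there are four disjoint supports.
Multiply these vectors by $\{c_0\log(ep/s)/n\}^{1/2}$ with $c_0\le1$.
Their $\ell_1$ norms are then at most one, and their squared distances are at least $c_0s\log(ep/s)/(2n)$.
For small $c_0$, all divergences are at most $\frac14\log|\Omega|$.
By Fano's inequality, every rule for identifying the true vector has maximal error probability at least $1/4$.
Applying this to the vector nearest to $\bar\beta$ proves the theorem.
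\end{proof}

\subsection*{Oracle property}

\subsubsection*{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
\noindent\textit{(i) Sparsity.}
Theorem~\ref{thm:rate} gives $\Pr(\widehat\cS=\cS_0)\to1$.
It is therefore enough to study the refit on the fixed set $\cS_0$.
From now on, all vectors are restricted to $\cS_0$, constants may depend on $|\cS_0|$ and $\mathcal K$, and vector statements are read coordinatewise.
Conditions (C1)--(C5) continue to hold.

Theorem~\ref{thm:rate} with $p=s=|\cS_0|$ gives $\check\beta-\beta_0=O_p(n^{-1/2})$.
The pilot is independent of the data used in steps (2)--(5) of the same rotation.
By conditioning, we may treat it as a deterministic sequence with $\check\beta-\beta_0=O(n^{-1/2})$.
The truncation of $r_{ij}(\check\beta)$ is then eventually inactive, and the factor $1+md^2$ in Lemma~\ref{lem:NA}(b) is bounded.
Write $y_i$ for $y_i^{\check\beta}$.

\medskip
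\noindent\textit{(ii) The information bound.}
Up to a factor free of $(\beta,h)$, the likelihood of one household is
\[
\prod_j\alpha_j(t_j)^{N_j(T)}\exp\Bigl(-\int\alpha_j\dif t\Bigr).
\]
Consider a path $(\beta_0+\epsilon v,h+\epsilon g)$, where $g$ is continuously differentiable and $g_1$ vanishes near zero.
For small $\epsilon$, the log likelihood is continuously differentiable with bounded derivative.
The path is therefore differentiable in quadratic mean \citep[Lemma~7.6]{vaart1998}, with score
\[
\sum_j\int\frac{v^\top\dot\alpha_j+(A_{\beta_0}g)_j}{\alpha_j}\dif M_j.
\]
Such $g$ are dense in $L^2(\mathrm du)$.
By Lemma~\ref{lem:window}(d) and the martingale isometry, $\ell^*$ is the residual of the score for $\beta$ after projection onto the baseline scores.
It has mean zero given $Z$ and the entry information, so it is also orthogonal to the scores for their laws.
Thus $\ell^*$ is the efficient score.
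By construction,
\begin{equation}
\langle W^*,A_{\beta_0}g\rangle=0\ \text{ for bounded }g,
\qquad
\langle W^*,\dot\alpha^\top\rangle=\langle W^*,\alpha W^{*\top}\rangle=\Sigma.
\label{eq:orth}
\end{equation}

Suppose that $v^\top\Sigma v=0$.
Then $\|v^\top\dot\alpha-A_{\beta_0}g\|\to0$ along some sequence of bounded pairs $g$.
Restricting this norm to the external window shows that, for $i=0$,
\begin{equation}
\E\int\{v^\top x_{i2}\,\psi_i(u)-g_i(u)\}^2y_i(u\mid X)\dif u\to0.
\label{eq:null}
\end{equation}
By Lemma~\ref{lem:window}(b), the left side is at least $c\Var(v^\top x_{i2})\int_0^{u_0}u\psi_i(u)^2\dif u$.
The integral is positive because $\int_0^{u_0}\psi_i=u_0h_i(u_0)>0$.
Hence $v$ vanishes on $J_0$.

Equation \eqref{eq:null} now says that $\int g_0^2y_0^{\beta_0}\to0$.
By Lemma~\ref{lem:window}(d), we may replace $g_0$ by zero.
Restricting the norm to the internal window then gives \eqref{eq:null} for $i=1$, so $v$ vanishes on $J_1$ as well.
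Thus $\Sigma$ is positive definite.

\medskip
\noindent\textit{(iii) Consistency of the weight.}
For $u\ge2\omega$, apply Lemma~\ref{lem:NA}(b) to the kernel and to its derivative, and use Lemma~\ref{lem:window}(c).
The stochastic errors of $\widehat h_i(u)$ and $\widehat h_i'(u)$ have second moments at most
\[
\frac{C}{\omega\{1+ny_i(u)\}}
\qquad\text{and}\qquad
\frac{C}{\omega^3\{1+ny_i(u)\}}.
\]
Their smoothing biases are $O(\omega)$ and $o(1)$, uniformly in $u$.
Truncation does not increase the errors, and it keeps them bounded on $[0,2\omega]$.
Therefore
\[
\E\int(\widehat h_i-h_i)^2y_i\dif u=O(n^{-1/4}),
\qquad
\E\int(\widehat h_i'-h_i')^2y_i\dif u=o(1).
\]
Lemma~\ref{lem:window}(d), applied to the absolute errors, and the uniform continuity of $h_i'$ now give
\begin{equation}
\|\widehat\alpha-\alpha\|=O_p(n^{-1/8}),
\qquad
\|\widehat{\dot\alpha}-\dot\alpha\|=o_p(1).
\label{eq:alphahat}
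\end{equation}
Also $c\le\widehat\alpha_j\le C$ and $|\widehat{\dot\alpha}_j|\le C$ whenever $Y_j=1$.

We compare the sample average of \eqref{eq:proj} with $\|(\dot\alpha-A_{\beta_0}g)/\sqrt\alpha\|^2$, uniformly over $g\in\mathcal G_n$, in four steps.
\begin{enumerate}[(a)]
\item The average is a quadratic polynomial in $2R$ variables bounded by $R$.
Its coefficients are averages of bounded, conditionally independent variables.
Replacing it by its conditional mean changes it by $O_p(R^4n^{-1/2})$.
\item Replacing the denominator by $\alpha$ changes it by at most $CR^2\|\widehat\alpha-\alpha\|=o_p(1)$.
\item Replacing $\widehat{\dot\alpha}$ by $\dot\alpha$ changes its square root by $o_p(1)$.
\item The arguments of $g$ under $\check\beta$ and $\beta_0$ lie in different subintervals only on a set of times of length $O(Rn^{-1/2})$.
Hence
\begin{equation}
\sup_{g\in\mathcal G_n}\|A_{\check\beta}g-A_{\beta_0}g\|^2=O(R^3n^{-1/2}).
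\label{eq:shift}
\end{equation}
\end{enumerate}
It follows that $\widehat g$ minimizes $\|(\dot\alpha-A_{\beta_0}g)/\sqrt\alpha\|$ over $\mathcal G_n$ up to $o_p(1)$.

Every continuous pair is a uniform limit of members of $\mathcal G_n$, and continuous pairs are dense in $L^2(\mathrm du)$.
The minimum therefore converges to $\|(\dot\alpha-\Pi\dot\alpha)/\sqrt\alpha\|$.
By the Pythagorean identity, $\|A_{\beta_0}\widehat g-\Pi\dot\alpha\|\to_p0$.
By \eqref{eq:alphahat} and \eqref{eq:shift}, the numerator of $\widehat W$ converges in norm to that of $W^*$.
Since $1/\widehat\alpha$ is bounded and converges in measure to $1/\alpha$,
\begin{equation}
\|\widehat W-W^*\|\to_p0,
\qquad
|\widehat W|\le C\log n.
\label{eq:What}
\end{equation}

\medskip
\noindent\textit{(iv) The baseline estimators have no first-order effect.}
Define $\Gamma_i^\beta W=F_i^\beta W/(y_i^\beta)^{1/2}$.
By Lemma~\ref{lem:window}(d), these operators into $L^2(\mathrm du)$ are uniformly bounded.
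We claim that $\Gamma_i^\beta W\to\Gamma_i^{\beta_0}W$ in $L^2(\mathrm du)$ as $\beta\to\beta_0$, for each fixed $W$ of finite norm.

By uniform boundedness, it suffices to consider bounded $W$.
Dilation is continuous in $L^1$, so dominated convergence gives $F_i^\beta W\to F_i^{\beta_0}W$ and $y_i^\beta\to y_i^{\beta_0}$ in $L^1(\mathrm du)$.
The ratios therefore converge in measure on $\{y_i^{\beta_0}>0\}$.
Lemma~\ref{lem:window}(a) gives $|\Gamma_i^\beta W|\le C\|W\|_\infty(y_i^\beta)^{1/2}$.
Thus the ratios are bounded, and they converge to zero in measure on $\{y_i^{\beta_0}=0\}$.
This proves the claim.

Equations \eqref{eq:adjoint} and \eqref{eq:orth} give $\Gamma_i^{\beta_0}W^*=0$.
The claim and \eqref{eq:What} then imply
\begin{equation}
\int(F_i^{\check\beta}\widehat W)^2/y_i\dif u\to_p0.
\label{eq:Gamma}
\end{equation}

Replacing $\widehat H_0,\widehat H_1$ by $H_0,H_1$ changes \eqref{eq:Psi} by
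\[
\mathcal R=\sum_{i=0}^1\int\phi_i\dif(\widehat H_i-H_i),
\qquad
\phi_i(u)=\mathbb P_3\sum\nolimits^{(i)}(Y_{kj}\widehat W_j)\{o_k+u/r_{kj}(\check\beta)\}.
\]
The functions $\phi_i$ depend on the first and third folds, and the estimators $\widehat H_i$ depend on the second.
By Lemma~\ref{lem:NA}(b),
\[
n\E(\mathcal R^2\mid\text{folds 1 and 3})\le C\sum_i\int\frac{n\phi_i^2}{1+ny_i}\dif u.
\]
Given the first fold, $\phi_i(u)$ has mean $F_i^{\check\beta}\widehat W(u)$.
Its variance is at most $Cy_i(u)\log^2n/n$, by \eqref{eq:What} and Lemma~\ref{lem:window}(a).
Consequently,
\[
n\E(\mathcal R^2\mid\text{fold 1})\le C\sum_i\int\frac{(F_i^{\check\beta}\widehat W)^2}{y_i}\dif u+\frac{C\log^2n}{n}.
\]
By \eqref{eq:Gamma}, $\mathcal R=o_p(n^{-1/2})$.

\medskip
\noindent\textit{(v) Asymptotic normality.}
We have the exact decomposition
\[
\widehat\Psi=\mathbb P_3\sum_j\int\widehat W_j\dif M_j
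-\mathbb P_3\sum_j\int\widehat W_j\,(A_{\check\beta}h-A_{\beta_0}h)_j\dif t-\mathcal R.
\]
Given the first fold, $\widehat W$ is predictable in each household of the third fold.
The martingale isometry and \eqref{eq:What} show that the first term is $\mathbb P_3\ell^*+o_p(n^{-1/2})$.

The baselines are continuously differentiable, so, uniformly over households and times,
\[
A_{\check\beta}h-A_{\beta_0}h=\dot\alpha^\top(\check\beta-\beta_0)+o(n^{-1/2}).
\]
By \eqref{eq:What}, the Cauchy--Schwarz and Markov inequalities, the law of large numbers, and \eqref{eq:orth},
\[
\mathbb P_3\sum_j\int\widehat W_j\dot\alpha_j^\top\dif t\to_p\Sigma,
\qquad
\widehat\Sigma\to_p\Sigma.
\]
Hence $\widehat\Psi=\mathbb P_3\ell^*-\Sigma(\check\beta-\beta_0)+o_p(n^{-1/2})$, and
\[
\check\beta+\widehat\Sigma^{-1}\widehat\Psi-\beta_0=\Sigma^{-1}\mathbb P_3\ell^*+o_p(n^{-1/2}).
\]
Each fold serves as the third fold exactly once.
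Averaging over the rotations gives the stated expansion, and the central limit theorem gives the normal limit.
An estimator that is asymptotically linear in the efficient influence function is regular and efficient \citep[Lemmas~25.23 and~25.25]{vaart1998}.
This proves Theorem~\ref{thm:oracle}.
\end{proof}

\end{document}
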